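\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\Lr}{L_{\mathrm{rob}}}
\newcommand{\lr}{\ell_{\mathrm{rob}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Convergence of Adversarial Training\\ With and Without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charles, Rajput, Wright and Papailiopoulos proved that adversarial training against $\ell_2$ perturbations of size $\alpha$ minimizes the robust logistic risk at an $\tO(1/t)$ rate, provided the data has margin $\gamma>\alpha$. Their stochastic bound is cubic in $1/(\gamma-\alpha)$. We show that rescaling the model after each stochastic gradient step gives the rate $\tO(1/(\gamma(\gamma-\alpha)t))$, which is optimal up to logarithms. We also remove the assumption on the data. On any dataset and in any dimension, an ensemble of rescaled runs comes within $\tO(R/(\alpha t))$ of the best linear model of norm at most $R$, and we prove a matching lower bound. Without an adversary, the best dimension-free rate is $R/\sqrt t$. Finally, a full-batch method that retains its gradients reaches high accuracy on any dataset in $\tO((R/\alpha)^{1/3})$ iterations, with an optimal exponent. All three upper bounds come from curvature that the adversary adds to the loss.
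\end{abstract}

\section{Introduction}

In adversarial training \cite{madry}, the learner replaces each example by its most damaging small perturbation before updating the model. For linear classifiers this is subgradient descent on a non-smooth convex function, the robust risk $\Lr$, so general theory promises only a $1/\sqrt t$ rate.

Charles et al.\ \cite{charles} showed that logistic regression does better when the data has margin $\gamma$ larger than the perturbation size $\alpha$. They obtained $\tO(1/t)$ rates for both full-batch and stochastic updates. In the stochastic case, their averaged iterate satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\Lr(\hat w_t)=O\left(\frac{\ln t}{(\gamma-\alpha)t}\left(\frac{\ln t}{(\gamma-\alpha)^2}+\ln\frac1\delta\right)\right).
\end{equation}
This deteriorates quickly as $\alpha$ approaches $\gamma$, which is where the most robust models are found. It says nothing once $\alpha\ge\gamma$, and non-separable data is the first open direction listed in \cite{charles}.

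\paragraph{Our contributions.}
We show that the fast rate does not need separability. An $\ell_2$ adversary makes the loss strongly convex in the \emph{direction} of the model, so only one scalar, the norm of the model, lacks this curvature. We therefore give the direction and the norm separate step sizes. The resulting update is an ordinary adversarial gradient step followed by a rescaling.

On separable data, this replaces $(\gamma-\alpha)^{-2}$ in \eqref{eq:old} by $\gamma^{-1}$. On arbitrary data, it leads to excess risk $\tO(R/(\alpha t))$ over models of norm at most $R$. No learner can improve either rate by more than logarithmic factors. The same ratio $R/\alpha$ governs full-batch training, where we determine the number of passes over the data up to logarithms.

\subsection{Related Work}

Following \cite{charles}, which builds on \cite{ji}, most convergence results for linear adversarial training assume a margin. Li et al.\ \cite{li} identify the limiting direction, Feng and Paudice \cite{feng} allow large step sizes, and Wang et al.\ \cite{wang} obtain an $O(\ln(n)/t^2)$ margin rate with full batches and momentum. Without a margin, the closest work is by Ribeiro et al.\ \cite{ribeiro}. Their smooth reformulation gives rates $O(1/t^2)$ with full batches, $O(1/\sqrt t)$ with SGD, and $O(n/t)$ with variance reduction on $n$ examples. Our risk bounds do not depend on $n$.

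Perceptron-based bounds for robust classification are quadratic in $1/(\gamma-\alpha)$ \cite{bhatt,dkm}. Linear dependence on such a gap is known for the hard-margin problem, from coresets \cite{gartner} and the Perceptron with dynamic margin \cite{pdm}. It can also be extracted from leave-one-out bounds for the batch SVM \cite{zhang}. We obtain it for the robust logistic risk of a stochastic gradient method, as a special case of a bound that needs no margin. For $\alpha=0$, a single linear model cannot attain a $\mathrm{poly}(R)/t$ excess logistic risk in general \cite{hkl}. Mixtures attain a $1/t$ rate at a cost linear in the dimension \cite{foster}, and we also use a mixture.

Our stochastic analysis uses several known tools: the separation of norm and direction \cite{cutkosky}, adaptive steps for strongly convex losses \cite{bhr}, exponentiated gradient updates \cite{kivinen}, and aggregation under log loss \cite{vovk}. Fast rates from the curvature of a ball appear in \cite{huang}. Majorizing a norm by a quadratic is a form of the ``$\eta$-trick'', used for adversarial regression in \cite{ribeiro}.

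For full batches, Karmarkar et al.\ \cite{kos} maximize the margin to accuracy $\varepsilon$ with $\tO(\varepsilon^{-2/3})$ matrix-vector products, matching the lower bounds of \cite{ks,wu}. As in \cite{kos}, our cube root comes from bounding a weighted Frobenius norm of the data while the weights drift. Our algorithm is classical subspace minimization (see \cite{narkiss}), and we control the drift with the dyadic argument of Rademacher and Menshov.

\section{Overview}

Let $S$ be a multiset of $n$ examples $(x,y)\in\real^d\times\{\pm1\}$ with $\|x\|\le1$, where $\|\cdot\|$ is the $\ell_2$ norm. Write $z=yx$, fix $0<\alpha\le1$, and let $f(m)=\ln(1+e^m)$. The robust loss and robust risk are the convex functions
\[
\lr(w,z)=\max_{\|\xi\|\le\alpha}f(-y\ip{w}{x+\xi})=f(\alpha\|w\|-\ip wz),\qquad
\Lr(w)=\frac1n\sum_{(x,y)\in S}\lr(w,yx).
\]
For $R\ge1$, our benchmark is $L_R=\min_{\|w\|\le R}\Lr(w)$. We also consider general predictors $p(y\mid x)$, for which
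\[
\Lr(p)=\frac1n\sum_{(x,y)\in S}\ \sup_{\|\xi\|\le\alpha}\ -\ln p(y\mid x+\xi).
\]
The two definitions agree when $p(y\mid x)=f'(y\ip wx)$. Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $\tO$ suppresses logarithmic factors.

The margin of $w\neq0$ is $\min_S\ip wz/\|w\|$. Two observations from \cite{charles} connect it to the risk.

\begin{lemma}\label{lem:margin}
If some model has margin at least $\gamma>\alpha$, then a model of norm $R$ has robust loss at most $e^{-R(\gamma-\alpha)}$ on every example. If $\Lr(w)<\ln(2)/n$, then $w$ has margin greater than $\alpha$.
\end{lemma}
\begin{proof}
For the first claim, rescale the model and use $f(m)\le e^m$. In the second, each loss is below $f(0)$, so $\ip wz>\alpha\|w\|$ on all of $S$.
\end{proof}

\paragraph{Adversarial training.}
Let $\bar w=w/\|w\|$, with $\bar0=0$. The adversarial example for $(x,y)$ is $x-y\alpha\bar w$, and the gradient of the logistic loss on it is
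\[
\nabla\lr(w,z)=f'(\alpha\|w\|-\ip wz)\,(\alpha\bar w-z).
\]
As in \cite{charles}, $\alpha$-SGD steps along this gradient for one uniformly random example, and $\alpha$-GD steps along its average $\nabla\Lr(w)$.

\paragraph{Main results.}
We begin with what no stochastic method can beat.

\begin{theorem}[Informal]
After $t$ random examples, every learner has worst-case excess risk $\Omega(\min\{1,R/\sqrt t,R/(\alpha t)\})$ over $L_R$. On data with margin $\gamma>\alpha$, its worst-case risk is $\Omega(1/(\gamma(\gamma-\alpha)t))$.
\end{theorem}

Our main theorem attains both limits.

\begin{theorem}[Informal]
On any dataset, rescaled $\alpha$-SGD with parameter $\eta\le1/6$ satisfies
\[
\Lr(\hat w_t)\le(1+10\eta)L_R+\tO\left(\frac Rt\Big(\frac1\alpha+\frac1\eta\Big)\right)
\]
with high probability. An ensemble of runs has expected risk $L_R+\tO(R/(\alpha t))$. On data with margin $\gamma>\alpha$, a single run has risk $\tO(1/(\gamma(\gamma-\alpha)t))$.
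\end{theorem}

With full batches, the dependence on the accuracy becomes polylogarithmic.

\begin{theorem}[Informal]
On any dataset, $\alpha$-GD with memory reaches risk $L_R+\varepsilon$ in $O((R/\alpha)^{1/3}\ln^3(R/(\alpha\varepsilon)))$ iterations. For $R\ge1/\alpha$, no deterministic method based on matrix-vector products has a smaller exponent.
\end{theorem}

\section{Fundamental Limits of Robust Risk Minimization}\label{sec:limits}

A \emph{learner} receives $t$ examples drawn independently and uniformly from $S$ and returns a predictor $p$. It may be randomized and use unlimited computation, and $p$ need not be linear.

\begin{theorem}\label{thm:lower}
Fix any learner.
\begin{enumerate}
\item[(1)] Let $0\le\alpha\le1/2$ and $N=\min\{t,R\sqrt t,R/\alpha\}\ge576$. There is a dataset on which $\EE\Lr(p)-L_R\ge cN/t$.
\item[(2)] Let $0<\alpha<\gamma\le1/3$ and $t\ge1/(\gamma^2-\alpha^2)$. There is a dataset with max-margin at least $\gamma$ on which
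\[
\EE\Lr(p)\ge\frac1{70(\gamma^2-\alpha^2)t}.
\]
\end{enumerate}
\end{theorem}

Full-batch methods see all of $S$, so we count passes instead. Let $Z\in\real^{n\times d}$ have the vectors $z$ as its rows. A \emph{query} chooses $(w,g)$ and returns $(Zw,Z^\top g)$. Two queries suffice to compute $\nabla\Lr$.

\begin{theorem}\label{thm:lowerbatch}
Let $\alpha\le1/2$, $R\ge1/\alpha$ and $\kappa=R/\alpha\ge C$. A deterministic algorithm that returns $w$ with $\Lr(w)\le L_R+\kappa^{-2}$ on every dataset makes at least $c\kappa^{1/3}/\ln\kappa$ queries in the worst case.
\end{theorem}

Each construction gives the examples an extra coordinate equal to $y\alpha$. The adversary can erase this coordinate, so it does not help to predict labels. A linear model can nevertheless use it to offset most of the penalty $\alpha\|w\|$. Theorem \ref{thm:lowerbatch} applies this device to the instances of Kornowski and Shamir \cite{ks}. The proofs are in Appendix \ref{app:lower}.

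\section{Adversarial Training with Rescaled Updates}\label{sec:rescaled}

The updates of \cite{charles} have to change if we are to meet these limits. Take the single example $z=\gamma e_1$, start from $w_0=0$, and use step sizes at most $1$. Then $w_t$ is a nonnegative multiple of $e_1$ with $\|w_t\|\le(1+(\gamma-\alpha)t)/2$. Both $\alpha$-GD and $\alpha$-SGD therefore have risk at least $f(-1)$ for $(\gamma-\alpha)^{-2}$ iterations.

Algorithm \ref{alg} writes the model as $w_j=r_ju_j$ with $\|u_j\|\le1$ and updates the two factors at different rates. Here $\Pi$ is projection onto the unit ball, and
\[
\sigma(s)=\sqrt{\alpha^2s^2+s},\qquad
\psi(s)=\int_0^s\frac{ds'}{2\sigma(s')}=\frac{\arsinh(\alpha\sqrt s)}{\alpha}\le\min\left\{\sqrt s,\ \frac{\ln(1+2\alpha\sqrt s)}\alpha\right\}.
\]

\begin{algorithm}[ht]
\caption{Rescaled $\alpha$-SGD}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Step size $\eta\in[0,1/6]$, initial scale $r_0$, cap $R\in[r_0,\infty]$.
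\STATE Initialize $u_0\leftarrow0$, $M_0\leftarrow0$.
\FOR{$j=0,1,2,\dots$}
\STATE Set $w_j\leftarrow r_ju_j$. Draw $(x_j,y_j)$ uniformly from $S$ and set $z_j\leftarrow y_jx_j$.
\STATE Set $a_j\leftarrow\alpha\|u_j\|-\ip{u_j}{z_j}$,\quad $g_j\leftarrow f'(r_ja_j)$,\quad $M_{j+1}\leftarrow M_j+g_j$.
\STATE Update $u_{j+1}\leftarrow\Pi\big(u_j-g_j(\alpha u_j-z_j)/\sigma(M_{j+1})\big)$.
\STATE Update $r_{j+1}\leftarrow\min\{R,\ r_j\exp(-\eta g_ja_j)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\bar u_j-u_j$ is a nonnegative multiple of $u_j$, the update has the form
\[
w_{j+1}=\beta_j\big(w_j-\eta_j\nabla\lr(w_j,z_j)\big)
\]
for positive scalars $\beta_j,\eta_j$. Like $\alpha$-SGD, it takes $O(d)$ time and memory.

The next two lemmas hold for every sequence $z_j$ in the unit ball. Write $\ell_j(w)=\lr(w,z_j)$. If $w=\rho u$ with $\rho\ge0$ and $\|u\|=1$, convexity of $f$ gives
\begin{equation}\label{eq:split}
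\ell_j(w_j)-\ell_j(w)\le\rho\,g_j\big(a_j-\alpha+\ip u{z_j}\big)+g_ja_j(r_j-\rho).
\end{equation}
The first term measures the error in direction. The adversary supplies curvature $\alpha g_j$ there, proportional to the size of the gradient, which makes the total error logarithmic.

\begin{lemma}\label{lem:dir}
For every unit vector $u$, we have $\sum_{j<t}g_j(a_j-\alpha+\ip u{z_j})\le6\psi(M_t)$.
\end{lemma}
\begin{proof}
Let $h_j(v)=\frac\alpha2(1+\|v\|^2)-\ip v{z_j}$. Then $a_j\le h_j(u_j)$ and $h_j(u)=\alpha-\ip u{z_j}$, so it suffices to bound $\sum_jg_j(h_j(u_j)-h_j(u))$. Put $d_j=\|u_j-u\|\le2$ and $\sigma_j=\sigma(M_j)$. Since $h_j$ is quadratic,
\[
h_j(u_j)-h_j(u)=\ip{\alpha u_j-z_j}{u_j-u}-\tfrac\alpha2d_j^2.
\]
Since $\Pi$ is non-expansive and $\|\alpha u_j-z_j\|\le2$,
\[
d_{j+1}^2\le d_j^2-\frac{2g_j}{\sigma_{j+1}}\ip{\alpha u_j-z_j}{u_j-u}+\frac{4g_j^2}{\sigma_{j+1}^2}.
\]
Together these give
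\[
g_j\big(h_j(u_j)-h_j(u)\big)\le\frac{\sigma_jd_j^2-\sigma_{j+1}d_{j+1}^2}2+\frac{\sigma_{j+1}-\sigma_j-\alpha g_j}2\,d_j^2+\frac{2g_j^2}{\sigma_{j+1}}.
\]
Let $I_j=\int_{M_j}^{M_{j+1}}ds/\sigma(s)$. As $\sigma'(s)=(2\alpha^2s+1)/(2\sigma(s))\le\alpha+1/(2\sigma(s))$, the second term is at most $I_j$. As $g_j\le1$ and $\sigma$ is increasing, the third is at most $2I_j$. The first telescopes to a nonpositive number because $\sigma_0=0$. The total is at most $3\sum_{j<t}I_j=6\psi(M_t)$.
\end{proof}

The second term of \eqref{eq:split} measures the error in scale. It can be charged to the algorithm's own loss, using
\begin{equation}\label{eq:self}
f'(m)\le f(m),\qquad f'(m)^2|m|\le f(m).
\end{equation}
The first inequality is $v/(1+v)\le\ln(1+v)$ at $v=e^m$. The second follows from $m\le f(m)$ when $m\ge0$, and from $|m|f'(m)\le|m|e^{-|m|}\le1$ when $m<0$.

\begin{lemma}\label{lem:norm}
If $\eta>0$, $r_0=1$ and $0\le\rho\le R$, then
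\[
\sum_{j<t}g_ja_j(r_j-\rho)\le\frac{1+\rho\ln(1+\rho)}\eta+2\eta\sum_{j<t}\ell_j(w_j).
\]
\end{lemma}
\begin{proof}
Let $D(r)=\rho\ln(\rho/r)-\rho+r\ge0$. It is increasing on $[\rho,\infty)$, so applying the cap cannot increase it. We have $|a_j|\le2$, and $e^v\le1+v+v^2$ for $|v|\le1$. Hence
\[
D(r_{j+1})-D(r_j)\le\eta\rho g_ja_j+r_j(e^{-\eta g_ja_j}-1)\le-\eta g_ja_j(r_j-\rho)+\eta^2r_jg_j^2a_j^2.
\]
By \eqref{eq:self} at $m=r_ja_j$, we have $r_jg_j^2a_j^2\le2\ell_j(w_j)$. Sum over $j$ and use $D(1)\le1+\rho\ln(1+\rho)$.
\end{proof}

\section{Convergence Rates for Logistic Regression}

\subsection{Convergence and Margin of Rescaled $\alpha$-SGD}\label{sec:sgd}

Let $\hat w_t=\frac1t\sum_{j<t}w_j$. The following theorem assumes nothing about $S$ beyond $\|x\|\le1$.

\begin{theorem}\label{thm:sgd}
Run Algorithm \ref{alg} with $0<\eta\le1/6$, $r_0=1$ and a finite cap $R\ge1$. For any $t\ge1$, with probability at least $1-\delta$,
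\[
\Lr(\hat w_t)\le(1+10\eta)L_R+\frac{CR}t\left(\min\Big\{\psi(t),\frac R\eta\Big\}+\frac{\ln(2R/\delta)}\eta\right).
\]
\end{theorem}

Taking $\eta=\min\{1/6,\sqrt{R/t}\}$ gives excess risk $\tO(\sqrt{R/t}+R/(\alpha t))$, compared with the usual $O(R/\sqrt t)$ for SGD. On separable data $L_R$ is negligible, and we can take $\eta$ constant.

\begin{cor}\label{cor:sep}
Suppose $S$ has max-margin at least $\gamma>\alpha$. Let $\eta=1/6$, $r_0=1$ and $t\ge3/(\gamma-\alpha)$. With the cap $R=\ln(t)/(\gamma-\alpha)$, with probability at least $1-\delta$,
\[
\Lr(\hat w_t)\le\frac{C\ln t}{(\gamma-\alpha)t}\left(\frac{\ln t}\gamma+\ln\frac1\delta\right).
\]
With $R=\infty$, so that the algorithm knows neither $\gamma$ nor $t$, with probability at least $1-\delta$,
\[
\Lr(\hat w_t)\le\frac{C\ln^2(t)\ln(e/\delta)}{\gamma(\gamma-\alpha)t}.
\]
\end{cor}

This matches Theorem \ref{thm:lower}(2) up to logarithms. By Lemma \ref{lem:margin}, $\hat w_t$ has margin greater than $\alpha$ after $\tO(n/(\gamma(\gamma-\alpha)))$ iterations, whereas \eqref{eq:old} gives $\tO(n/(\gamma-\alpha)^3)$.

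The factor $1+10\eta$ in Theorem \ref{thm:sgd} is the cost of learning the scale. We can avoid it by hedging over scales. Let $J=\lceil R\sqrt t\rceil$. For $k=0,\dots,J$, run Algorithm \ref{alg} with $\eta=0$ and $r_0=kR/J$, all on the same examples, and call the iterates $w_j^k$. Define probability weights $\pi_{j,k}\propto\exp(-\sum_{i<j}\ell_i(w_i^k))$ and predictors
\[
p_j(y\mid x)=\sum_{k=0}^J\pi_{j,k}\,f'(y\ip{w_j^k}x),\qquad \hat p_t=\frac1t\sum_{j<t}p_j.
\]

\begin{theorem}\label{thm:exact}
On any dataset, a single run with $\eta=0$ and $r_0=\rho$ satisfies
\[
\EE\Lr(\hat w_t)\le\min_{\|w\|=\rho}\Lr(w)+\frac{6\rho\,\psi(t)}t,
\]
and the ensemble satisfies
\[
\EE\Lr(\hat p_t)-L_R\le\frac{8R\,\psi(t)}t\le8\min\left\{\frac R{\sqrt t},\ \frac{R\ln(1+2\alpha\sqrt t)}{\alpha t}\right\}.
\]
\end{theorem}

The zero model has risk $\ln2$. Hence, in the range covered by Theorem \ref{thm:lower}(1), the minimax excess risk is $\min\{1,R/\sqrt t,R/(\alpha t)\}$ up to a factor $O(\ln(2+\alpha\sqrt t))$. The rate changes from $1/\sqrt t$ to $1/t$ at $t\approx\alpha^{-2}$.

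The proofs, in Appendix \ref{app:sgd}, use only that the examples are i.i.d.\ and bounded. The risk bounds therefore also hold for the population risk under one-pass sampling.

\subsection{Convergence of $\alpha$-GD with Memory}\label{sec:gd}

With full batches, we let the update rule choose the best combination of all gradients seen so far. Fix $R\ge1$ and $0<\varepsilon\le1/4$. Let $\nu=\varepsilon/R$ and $F(w)=\Lr(w)+\nu\|w\|$, where the small penalty ensures that minimizers exist. Starting from $V_0=\{0\}$, set
\begin{equation}\label{eq:memory}
w_t\in\argmin_{w\in V_t}F(w),\qquad V_{t+1}=V_t+\mathrm{span}\{\nabla\Lr(w_t)\}.
\end{equation}
The restriction of $F$ to $V_t$ is determined by the products of $Z$ with an orthonormal basis of $V_t$. An iteration thus costs two queries, plus the solution of a convex problem in at most $t$ variables that needs no further access to the data.

\begin{theorem}\label{thm:gd}
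On any dataset, the iterates \eqref{eq:memory} satisfy $\Lr(w_T)\le L_R+2\varepsilon$ for all
\[
T\ge C\left(\frac R\alpha\right)^{1/3}\ln^3\frac R{\alpha\varepsilon}.
\]
\end{theorem}

This matches Theorem \ref{thm:lowerbatch} up to logarithms. On separable data, $R=\ln(1/\varepsilon)/(\gamma-\alpha)$ gives risk $3\varepsilon$ after $\tO((\alpha(\gamma-\alpha))^{-1/3})$ iterations. The bound for $\alpha$-GD in \cite{charles} gives $\tO(\gamma/((\gamma-\alpha)^3\varepsilon))$.

The proof, in Appendix \ref{app:gd}, again uses the curvature in direction. It shows that each iteration reduces either the excess risk or the distance from $V_t$ to the direction of a good model.

\section{Conclusion}

An $\ell_2$ adversary adds curvature to logistic regression, and update rules that exploit it converge at nearly optimal rates whether or not the data is separable. Some questions remain. On general data with an unknown optimal norm, our minimax rate uses an ensemble, and we have not shown that the extra $\sqrt{R/t}$ term for a single linear model is necessary. Theorem \ref{thm:gd} counts passes over the data and assumes exact subspace minimization, so it makes no claim of optimal running time. Finally, polyhedral attacks such as $\ell_\infty$ supply no such curvature and would need a different argument.

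\appendix

\section{Proof of Results in Section \ref{sec:limits}}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

In both parts, the examples have the form $((y\alpha,e_j/2),y)$, where $e_1,\dots,e_k$ is the standard basis of $\real^k$. The adversary can move such an input to $\zeta_j=(0,e_j/2)$, so the robust loss of $p$ is at least $-\ln p(y\mid\zeta_j)$. The dataset depends on $s\in\{\pm1\}^k$. It suffices to prove each bound on average over a uniformly random $s$.

\begin{proof}[Proof of (1)]
Let $k=\lfloor N/576\rfloor$, and choose a rational $b>0$ with $k/(7t)\le b^2\le k/(6t)$. Then $b\le1/2$, so $\vartheta:=\ln\frac{1+b}{1-b}\le3b$. Choose multiplicities so that $j$ is uniform on $\{1,\dots,k\}$ and, given $j$, $y=s_j$ with probability $(1+b)/2$. Let $H_0$ be the entropy of this coin.

We first bound $L_R$. Let $w'=2\vartheta s$, so that $\|w'\|^2\le36kb^2\le6k^2/t\le R^2$. Let $w=(\omega,w')$ with $\omega=\sqrt{R^2-\|w'\|^2}$. Its robust loss is $f(\alpha(R-\omega)-\vartheta ys_j)$. Now $f$ is $1$-Lipschitz, $\EE f(-\vartheta ys_j)=H_0$, and $R-\omega\le\|w'\|^2/R$. Therefore
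\[
L_R\le H_0+36\alpha kb^2/R\le H_0+b^2/16.
\]

Next consider the learner. Flipping $s_j$ changes the law of the sample by a KL divergence of $tb\vartheta/k\le1/2$. By Pinsker's inequality, the change in total variation is at most $1/2$. Hence the rule that guesses $s_j=1$ exactly when $p(1\mid\zeta_j)\ge1/2$ errs with probability at least $1/4$. When it errs, $|p(1\mid\zeta_j)-(1+s_jb)/2|\ge b/2$. By Pinsker's inequality again, the log loss at $\zeta_j$, averaged over $y$, is then at least $H_0+b^2/2$. It is always at least $H_0$. Thus $\EE\Lr(p)\ge H_0+b^2/8$, and the excess risk is at least $b^2/16\ge k/(112t)$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $\lambda=\gamma^2-\alpha^2$ and $k=\lfloor1/(4\lambda)\rfloor\ge2$. Give index $j$ the label $s_j$. Let $S$ have $2t$ elements: one for each $j\ge2$, and the rest with $j=1$. The vector $w=(\alpha,s/(2k))$ satisfies $\ip wz=\alpha^2+1/(4k)=\|w\|^2$ on every example. Its margin is therefore $\sqrt{\alpha^2+1/(4k)}\ge\gamma$.

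Each $j\ge2$ is absent from the sample with probability at least $1/2$. Given this event, $s_j$ is uniform and independent of $p$, so the expected loss on example $j$ is at least $\ln2$. Since $k-1\ge(k+1)/3\ge1/(12\lambda)$,
\[
\EE\Lr(p)\ge\frac{(k-1)\ln2}{4t}\ge\frac1{70\lambda t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowerbatch}}

We use the Euclidean case of \cite[Theorem 5.1]{ks}.

\begin{prop}[Kornowski and Shamir]\label{prop:ks}
There is a universal $C_0$ with the following property. Let $T>C_0$, $d>C_0T$ and $n>C_0T^2\ln T$. For any deterministic algorithm making $T$ queries, there is $A\in\real^{n\times d}$ with rows of norm at most $1$ such that
\[
\max_{\|v\|\le1}\min_i(Av)_i\ge\gamma':=\frac1{C_0T\big(\sqrt{T\ln(nd)}+\ln(nd)\big)},
\]
while the algorithm's output $w'$ satisfies $\min_i(Aw')_i\le0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:lowerbatch}]
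Suppose $T=\lfloor c\kappa^{1/3}/\ln\kappa\rfloor$ queries suffice, and take $n=d=\lfloor\kappa\rfloor$. For small $c$ and then large $\kappa$, Proposition \ref{prop:ks} applies and $\gamma'\ge8\ln(\kappa)/\sqrt\kappa$.

Given $A$, run the algorithm on the examples $z_i=(\alpha,\frac{\sqrt3}2A_i)$, where $A_i$ is the $i$th row. If it outputs $w=(\omega,w')$, return $w'$. Each query to $Z$ needs one query to $A$. Let $A$ be the matrix that Proposition \ref{prop:ks} provides for this procedure.

The examples have max-margin at least $\gamma=\sqrt{\alpha^2+3\gamma'^2/4}$. Since $R\ge\sqrt\kappa$,
\[
R(\gamma-\alpha)\ge\frac{3R\gamma'^2/4}{2\alpha+\gamma'}\ge\frac14\min\{\kappa\gamma'^2,R\gamma'\}\ge2\ln\kappa.
\]
By Lemma \ref{lem:margin}, $L_R\le\kappa^{-2}$, so $\Lr(w)\le2\kappa^{-2}<\ln(2)/n$. The same lemma then gives $\frac{\sqrt3}2(Aw')_i>\alpha(\|w\|-\omega)\ge0$ for every $i$, a contradiction.
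\end{proof}

\section{Proof of Results in Section \ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Theorem \ref{thm:sgd}}

We first combine the two lemmas of Section \ref{sec:rescaled}.

\begin{lemma}\label{lem:regret}
Let $\eta>0$, $r_0=1$ and $\|w\|=\rho\le R\le\infty$. For every sequence of examples,
\[
(1-3\eta)\sum_{j<t}\ell_j(w_j)\le\sum_{j<t}\ell_j(w)+\frac{1+\rho\ln(1+\rho)}\eta+\min\Big\{6\rho\,\psi(t),\frac{9\rho^2}\eta\Big\}.
\]
\end{lemma}
\begin{proof}
Sum \eqref{eq:split} and apply Lemmas \ref{lem:dir} and \ref{lem:norm}. It remains to bound $6\rho\psi(M_t)$. Since $M_t\le t$, it is at most $6\rho\psi(t)$. It is also at most $6\rho\sqrt{M_t}\le\eta M_t+9\rho^2/\eta$, and $M_t\le\sum_{j<t}\ell_j(w_j)$ by \eqref{eq:self}.
\end{proof}

We also need the usual multiplicative martingale bounds.

\begin{lemma}\label{lem:mart}
Let $X_j\in[0,B]$ be an adapted sequence, let $\mu_j$ be the mean of $X_j$ given the past, and let $0<\theta\le1$. Each of the following holds with probability at least $1-\delta$:
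\[
\Big(1-\frac\theta2\Big)\sum_{j<t}\mu_j\le\sum_{j<t}X_j+\frac B\theta\ln\frac1\delta,\qquad
\sum_{j<t}X_j\le(1+\theta)\sum_{j<t}\mu_j+\frac B\theta\ln\frac1\delta.
\]
\end{lemma}
\begin{proof}
Rescale so that $B=1$. On $[0,1]$ we have $e^{-\theta v}\le1-(\theta-\theta^2/2)v$ and $e^{\theta v}\le1+(\theta+\theta^2)v$. Hence the exponentials of $\sum_j((\theta-\theta^2/2)\mu_j-\theta X_j)$ and $\sum_j(\theta X_j-(\theta+\theta^2)\mu_j)$ are supermartingales starting at $1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $w$ attain $L_R$. Models of norm at most $R$ have losses at most $f(2R)\le3R$. By Lemma \ref{lem:mart} with $\theta=\eta$, with probability at least $1-\delta$ both
\begin{align*}
\Big(1-\frac\eta2\Big)\sum_{j<t}\Lr(w_j)&\le\sum_{j<t}\ell_j(w_j)+\frac{3R}\eta\ln\frac2\delta,\\
\sum_{j<t}\ell_j(w)&\le(1+\eta)tL_R+\frac{3R}\eta\ln\frac2\delta.
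\end{align*}
Link these through Lemma \ref{lem:regret}. For $\eta\le1/6$ we have $(1-3\eta)(1-\eta/2)\ge11/24$ and $1+\eta\le(1+10\eta)(1-3\eta)(1-\eta/2)$. This gives the stated bound for $\frac1t\sum_{j<t}\Lr(w_j)$, and convexity gives it for $\Lr(\hat w_t)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sep}}

\begin{proof}
Let $\rho=\ln(t)/(\gamma-\alpha)\ge1$. By Lemma \ref{lem:margin}, some $w$ of norm $\rho$ has loss at most $1/t$ on every example. The assumption on $t$ gives $\ln(2\rho)\le2\ln t$ and $\psi(t)\le2\ln(t)/\alpha$. Hence
\[
\min\{\psi(t),6\rho\}\le\frac{6\ln t}{\max\{\alpha,\gamma-\alpha\}}\le\frac{12\ln t}\gamma.
\]
The first claim follows from Theorem \ref{thm:sgd} with $R=\rho$.

For $R=\infty$, the same estimates in Lemma \ref{lem:regret} show that $\sum_{j<t}\ell_j(w_j)\le B:=C\ln^2(t)/(\gamma(\gamma-\alpha))$ for every sequence of examples from $S$. In particular, each term always lies in $[0,B]$. Lemma \ref{lem:mart} with $\theta=1$ gives $\sum_{j<t}\Lr(w_j)\le2B\ln(e/\delta)$ with probability at least $1-\delta$. Conclude by convexity.
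\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
If $\eta=0$ and $\|w\|=r_0=\rho$, the second term of \eqref{eq:split} vanishes. Lemma \ref{lem:dir} gives
\begin{equation}\label{eq:fixed}
\sum_{j<t}\ell_j(w_j)\le\sum_{j<t}\ell_j(w)+6\rho\,\psi(t).
\end{equation}
Since $w_j$ is independent of $z_j$, taking expectations and using convexity proves the first claim.

For the second, note that $f'(y\ip w{x+\xi})\ge\exp(-\lr(w,yx))$ whenever $\|\xi\|\le\alpha$. The robust loss of $p_j$ on $(x_j,y_j)$ is therefore at most
\[
-\ln\sum_k\pi_{j,k}e^{-\ell_j(w_j^k)}=\ln\frac{W_j}{W_{j+1}},\qquad W_j=\sum_{k=0}^J\exp\Big(-\sum_{i<j}\ell_i(w_i^k)\Big).
\]
For each $k$, the sum of these bounds over $j<t$ is at most $\ln(J+1)+\sum_{j<t}\ell_j(w_j^k)$.

Let $\rho^*u$ attain $L_R$, with $\|u\|=1$, and let $\rho$ be the grid point $kR/J$ nearest to $\rho^*$. If $\rho^*\in\{0,R\}$, then $\rho=\rho^*$. Otherwise $r\mapsto\Lr(ru)$ has zero derivative at $\rho^*$. Its second derivative is at most $(1+\alpha)^2/4\le1$, and $|\rho-\rho^*|\le1/(2\sqrt t)$. In both cases $\Lr(\rho u)\le L_R+1/(8t)$.

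Apply \eqref{eq:fixed} to this run with $w=\rho u$, take expectations, and use the convexity of $\Lr(p)$ in $p$. Since $J+1\le3R\sqrt t$,
\[
t\big(\EE\Lr(\hat p_t)-L_R\big)\le6R\psi(t)+\ln(2\sqrt t)+\ln(3R/2)+1/8.
\]
Concavity of $\arsinh$ gives $\psi(t)\ge\arsinh\sqrt t\ge\max\{\ln(2\sqrt t),0.88\}$. Also $\ln(3R/2)+1/8\le0.88R$. The right side is thus at most $8R\psi(t)$.
\end{proof}

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Let $\Lambda=\ln(R/(\alpha\varepsilon))>1$, $F_t=F(w_t)$ and $F^*_\rho=\min_{\|w\|\le\rho}F(w)$. The sequence $F_t$ is non-increasing, and $F_R^*\le L_R+\varepsilon$. It therefore suffices to bound any $T\ge2$ for which
\begin{equation}\label{eq:notdone}
F_t>F_R^*+\varepsilon\quad\text{for all }t\le T.
\end{equation}
We assume \eqref{eq:notdone} throughout, so $\varepsilon<F_t\le\ln2$. In this appendix $\EE$ denotes the average over $z$ in the dataset, and $m(w)=\alpha\|w\|-\ip wz$.

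We first check that the iterates stay away from the non-smooth point $0$.

\begin{lemma}\label{lem:away}
For $1\le t\le T$, we have $r_t:=\|w_t\|\ge\nu/2$.
\end{lemma}
\begin{proof}
Let $\mu=\EE z$ and $\tau=(\|\mu\|-\alpha)/2-\nu$. From $f(m)\ge\ln2+m/2$ we get $F(w)\ge\ln2-\tau\|w\|$. With \eqref{eq:notdone} at $t=0$, this forces $\tau>\varepsilon/R=\nu$. Since $\mu\in V_1$ and $f(m)\le\ln2+m/2+m^2/8$,
\[
\ln2-\tau r_t\le F_t\le F(\tau\bar\mu)\le\ln2-\tau^2/2.\qedhere
\]
\end{proof}

For $1\le t\le T$, define
\[
u_t=w_t/r_t,\qquad g_t=f'(m(w_t)),\qquad G_t=\EE g_t,\qquad A_t=\alpha G_t+\nu,
\]
where $g_t$ is a function of $z$. The gradient $\nabla F(w_t)=A_tu_t-\EE[g_tz]$ is orthogonal to $V_t$, and it is nonzero by \eqref{eq:notdone}. Thus
\begin{equation}\label{eq:kkt}
\EE[g_tz]=A_tu_t+b_tq_t,
\end{equation}
where $0<b_t\le1$, $q_t$ is a unit vector orthogonal to $V_t$, and $V_{t+1}=V_t+\mathrm{span}\{q_t\}$. In particular, the $q_t$ are orthonormal.

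\begin{lemma}\label{lem:curv}
For $1\le t\le T$, we have $G_t\le F_t\le4\Lambda G_t$. Moreover, for $w=ru$ with $r\ge0$ and $\|u\|=1$,
\begin{equation}\label{eq:curv}
F(w)-F_t\ge\EE\Big(\sqrt{f'(m(w))}-\sqrt{g_t}\Big)^2+\frac{A_tr}2\|u-u_t\|^2-b_tr\ip{q_t}u.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:kkt},
\begin{equation}\label{eq:lin}
\EE[g_tm(w)]+\nu r=\frac{A_tr}2\|u-u_t\|^2-b_tr\ip{q_t}u,
\end{equation}
and this vanishes at $w=w_t$. The Bregman divergence $f(a)-f(a')-f'(a')(a-a')$ is the KL divergence between Bernoulli laws with means $f'(a')$ and $f'(a)$. Since KL divergence dominates squared Hellinger distance, it is at least $(\sqrt{f'(a)}-\sqrt{f'(a')})^2$. Averaging over $z$ and using \eqref{eq:lin} proves \eqref{eq:curv}.

The bound $G_t\le F_t$ follows from \eqref{eq:self}. If $H$ is the binary entropy, then $f(a)=af'(a)+H(f'(a))$. By \eqref{eq:lin} at $w_t$ and concavity,
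\[
\varepsilon<F_t=\EE H(g_t)\le H(G_t)\le G_t\ln(e/G_t)\le2\sqrt{G_t}.
\]
Hence $\ln(e/G_t)\le\ln(4e/\varepsilon^2)\le4\Lambda$, which gives $F_t\le4\Lambda G_t$.
\end{proof}

For $1\le s<t\le T$ we have $w_s\in V_t$, so \eqref{eq:curv} gives
\begin{equation}\label{eq:move}
\EE(\sqrt{g_s}-\sqrt{g_t})^2+\frac{A_tr_s}2\|u_s-u_t\|^2\le F_s-F_t.
\end{equation}
For $1\le t<T$, let $h_t=\EE[(\sqrt{g_t}+\sqrt{g_{t+1}})^2\ip z{q_t}^2]$. This acts as a smoothness constant along $q_t$, and it is small on average.

\begin{lemma}\label{lem:smooth}
For $1\le t<T$, we have $b_t^2\le(F_t-F_{t+1})(h_t+2A_{t+1}/r_t)$. Moreover,
\[
\sum_{t=1}^{T-1}\frac{h_t}{F_t}\le C\Lambda\ln^2(2T).
\]
\end{lemma}
\begin{proof}
Take the inner product of $q_t$ with \eqref{eq:kkt} at times $t$ and $t+1$, and subtract. This gives
\begin{align*}
b_t&=\EE[(g_t-g_{t+1})\ip z{q_t}]+A_{t+1}\ip{u_{t+1}-u_t}{q_t}\\
&\le\sqrt{h_t\,\EE(\sqrt{g_t}-\sqrt{g_{t+1}})^2}+A_{t+1}\|u_{t+1}-u_t\|.
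\end{align*}
The first claim follows from Cauchy--Schwarz and \eqref{eq:move}.

For the second, split $\{1,\dots,T-1\}$ into $O(\Lambda)$ intervals on each of which $F_t$ varies by a factor of at most $2$. Let $[s,s']$ be one of them. By Bessel's inequality $\sum_t\ip z{q_t}^2\le1$, so
\[
\sum_{t=s}^{s'}h_t\le4\,\EE\max_{s\le t\le s'+1}g_t.
\]
Consider the dyadic intervals $[s+i2^l,s+(i+1)2^l]$ contained in $[s,s'+1]$. They have $J\le\log_2(2T)$ distinct lengths. By the binary expansion of $t-s$, each $\sqrt{g_t}$ equals $\sqrt{g_s}$ plus increments over at most one dyadic interval of each length. By Cauchy--Schwarz,
\[
\max_{s\le t\le s'+1}g_t\le(J+1)\Big(g_s+\sum_{[a,a']\text{ dyadic}}(\sqrt{g_a}-\sqrt{g_{a'}})^2\Big).
\]
By \eqref{eq:move}, the intervals of one length contribute at most $F_s$ to the average of the sum. Also $\EE g_s\le F_s$. Hence $\sum_{t=s}^{s'}h_t/F_t\le8(J+1)^2$, and summing over the $O(\Lambda)$ intervals completes the proof.
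\end{proof}

Define the local condition numbers
\[
\kappa_t=\frac{2\Lambda R\,h_t}{\alpha F_t}+16\Lambda.
\]

\begin{lemma}\label{lem:progress}
We have $\sum_{t=1}^{T-1}\kappa_t^{-1/2}\le C\Lambda^2$.
\end{lemma}
\begin{proof}
Let $R_t=\min\{R,2^{\lceil\log_2(2r_t)\rceil}\}\le4r_t$. By Lemma \ref{lem:away}, $\nu\le R_t\le R$, so $R_t$ takes $O(\Lambda)$ values. Fix one value $\rho$ and let $I=\{1\le t<T:R_t=\rho\}$. It suffices to show that $\sum_{t\in I}\kappa_t^{-1/2}\le C\Lambda$.

Let $\Delta_t=F_t-F_\rho^*$. We claim that $\Delta_t\ge\nu^2/2$ for $t\in I$. If $\rho=R$, this follows from \eqref{eq:notdone}. Otherwise $2r_t\le\rho<R$. Move from $w_t$ a fraction $r_t/R$ of the way toward a point attaining $F_R^*$. The result has norm at most $2r_t$, so convexity gives $\Delta_t\ge r_t\varepsilon/R\ge\nu^2/2$.

In particular $F_\rho^*<F(0)$, so $F_\rho^*$ is attained at some $ru$ with $0<r\le\rho$ and $\|u\|=1$. Let $\phi_t=\mathrm{dist}(u,V_t)^2$. Then $\phi_t\le\|u-u_t\|^2$ and $\phi_t-\phi_{t+1}=\ip{q_t}u^2$. For $t\in I$, \eqref{eq:curv} gives
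\begin{equation}\label{eq:key}
b_tr\sqrt{\phi_t-\phi_{t+1}}\ge\Delta_t+A_tr\phi_t/2.
\end{equation}
Since $b_t\le1$, it follows that $\phi_t\ge(\Delta_t/R)^2$. Hence $\nu^6/(8R^2)\le\Delta_t\phi_t\le1$ on $I$.

The square of the right side of \eqref{eq:key} is at least $2A_tr\Delta_t\phi_t$. By Lemma \ref{lem:smooth},
\[
\frac{\Delta_t-\Delta_{t+1}}{\Delta_t}\cdot\frac{\phi_t-\phi_{t+1}}{\phi_t}\ge\left(\frac{rh_t}{2A_t}+\frac{rA_{t+1}}{r_tA_t}\right)^{-1}\ge\frac1{\kappa_t}.
\]
The last step uses $r\le\min\{R,4r_t\}$ and two consequences of Lemma \ref{lem:curv}, namely $A_t\ge\alpha F_t/(4\Lambda)$ and $A_{t+1}\le\alpha F_t+\nu\le4\Lambda A_t$.

Suppose $t$ has a successor $t'$ in $I$. Both $\Delta$ and $\phi$ are non-increasing, and both are positive at $t'$. The AM--GM inequality and $1-v\le\ln(1/v)$ give
\[
2\kappa_t^{-1/2}\le\Big(1-\frac{\Delta_{t+1}}{\Delta_t}\Big)+\Big(1-\frac{\phi_{t+1}}{\phi_t}\Big)\le\ln\frac{\Delta_t\phi_t}{\Delta_{t'}\phi_{t'}}.
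\]
These bounds telescope to at most $\ln(8R^2/\nu^6)\le C\Lambda$. The last element of $I$ contributes at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
By H\"older's inequality and Lemmas \ref{lem:smooth} and \ref{lem:progress}, assumption \eqref{eq:notdone} implies
\[
(T-1)^3\le\Big(\sum_{t=1}^{T-1}\kappa_t^{-1/2}\Big)^2\sum_{t=1}^{T-1}\kappa_t\le C\Lambda^4\Big(\frac R\alpha\Lambda^2\ln^2(2T)+\Lambda T\Big).
\]
Take $T=\lceil K(R/\alpha)^{1/3}\Lambda^3\rceil$ with $K\ge3$. Then $\ln(2T)\le C\Lambda\ln K$, so the right side is at most $CK(R/\alpha)\Lambda^8$. The left side is at least $K^3(R/\alpha)\Lambda^9/8$. For a sufficiently large universal $K$ this is a contradiction. Therefore $\Lr(w_T)\le F_T\le F_R^*+\varepsilon\le L_R+2\varepsilon$ for this $T$ and all later ones.
\end{proof}

\end{document}
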